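\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tt}{T_{\mathrm{top}}}
\newcommand{\Tr}{T_{\mathrm{rest}}}
\newcommand{\done}{\hfill$\square$}

\title{Sample Complexity of Index Policies for Best-arm Identification:\\ The Price Is the Square of the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index policy scores each arm of a bandit from that arm's own rewards and pulls the arm with the highest score. I determine how well such a policy can identify the best Gaussian arm with confidence $1-\delta$. As $\delta\to0$, the smallest worst-case ratio between its high-probability sample complexity and the information-theoretic optimum is $\varphi^2=2.618\ldots$, where $\varphi$ is the golden ratio and the worst case is over all means and all numbers of arms. The lower bound allows any index and any stopping rule. The upper bound is attained by a UCB policy whose stopping rule reads only the pull counts. To calibrate this rule I treat the noise as a reward attack and find how large an attack must be to trigger it. The same calculation shows that the lil'UCB Heuristic is not $\delta$-correct: at every confidence setting, its worst-case error probability is at least $1/2$.
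\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls one of $K$ arms and observes a random reward with an unknown mean. The best known learners are \emph{index policies}. They keep one score for each arm, computed from the rewards of that arm alone, and they pull the arm with the largest score. When the aim is to collect reward, this restriction costs nothing. The Gittins index is optimal for discounted reward [6], and a UCB index tuned to the horizon has asymptotically optimal regret [7].

In best-arm identification, the learner must instead stop and name the arm with the largest mean, with error probability at most $\delta$. The optimal number of pulls is asymptotic to $T^*(\mu)\log(1/\delta)$ for a known function $T^*$ of the means [5]. The algorithms known to attain it couple the arms, by solving an allocation problem or by comparing a leader with a challenger. The standard index policy for the task is lil'UCB [3], which stops when one arm has been pulled much more often than the others. Its analysis leaves two questions. First, it is optimal only up to an unspecified constant. Can this policy, or any index policy, reach $T^*$, and if not, how close can one get? Second, the tuning that [3] recommends for practice, the lil'UCB Heuristic, is given there without a guarantee. Is it correct?

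I answer both questions, starting from the stopping rule studied by Pendyala [1]. That paper takes the reward attack of [2], which limits the pulls of every non-target arm, and inserts those limits into the count-based stopping condition to find when the target is declared best. Here the noise plays the attacker. Finding the smallest attack that triggers the condition gives a sharp calibration of the rule, and a counting argument like that of [1] then gives its sample complexity. The results are as follows, with $\varphi=(1+\sqrt5)/2$.
\begin{itemize}
\item A $\delta$-correct UCB policy that stops on pull counts needs at most $(\varphi^2+o(1))\,T^*(\mu)\log(1/\delta)$ pulls with probability tending to one. It also has a bound for every $\delta$ with no $\log K$ factor (Theorems 1 and 3).
\item No index policy, with any stopping rule, guarantees a factor below $\varphi^2-O(K^{-1/3})$. None is asymptotically optimal once $K\ge3$ (Theorem 4).
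\item For every $K$ and every confidence setting, the worst-case error probability of the lil'UCB Heuristic is at least $1/2$ (Theorem 2).
\end{itemize}

Section 2 sets up the notation and the attack calculation. Section 3 gives the policy and validates its stopping condition. Section 4 proves the matching sample complexity bounds. Sections 5 and 6 contain related work and conclusions.

\section{Attack on an index learner}
Arm $i$ has a stream of independent $\mathcal N(\mu_i,1)$ rewards, independent of the other streams, and its $n$th pull reveals the $n$th reward. Any known common variance reduces to this case by scaling. The best arm is unique. Unless stated otherwise, the analysis labels the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$.

\textbf{Notation:}
\begin{align*}
N_i&:=\text{current number of pulls of arm }i, & \Delta_i&:=\mu_1-\mu_i,\\
\hat\mu_i(n)&:=\text{mean of the first $n$ rewards of arm }i, & \ell&:=\log(1/\delta),\\
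S_i(n)&:=n(\hat\mu_i(n)-\mu_i), & \tau&:=\text{total number of pulls},\\
\Tt&:=8/\Delta_2^2, & \Tr&:=\textstyle\sum_{i\ge3}2/\Delta_i^2 .
\end{align*}
A learner takes $\delta$ as input. It is \emph{$\delta$-correct} if, for every $\delta$ and every instance, it stops with a wrong answer with probability at most $\delta$. The constant in the lower bound of [5] is
\[
T^*(\mu)=\min\Big\{\sum_i x_i:\ x_i>0,\ \ \frac1{x_1}+\frac1{x_i}\le\frac{\Delta_i^2}{2}\text{ for all }i\ge2\Big\}.
\]
The constraints force $x_1+x_2\ge8/\Delta_2^2$ and $x_i\ge2/\Delta_i^2$. They are met by $x_1=4/\Delta_2^2$ and $x_i=4/\Delta_i^2$. Hence
\begin{equation}\label{eq:T}
\Tt+\Tr\le T^*\le\Tt+2\Tr .
\end{equation}
As in [1] and [3], sample complexity is measured with high probability. The \emph{asymptotic sample complexity} of a learner, and its \emph{price} on $K$ arms, are
\[
T(\mu):=\inf\Big\{x:\lim_{\delta\to0}\PP_\mu(\tau\le x\ell)=1\Big\},\qquad \Pi:=\sup_\mu\frac{T(\mu)}{T^*(\mu)}.
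\]

\textbf{Index policies:} For $n\ge0$, an index $I_i(n)\in[-\infty,\infty]$ is any measurable function of the first $n$ rewards of arm $i$. It may also depend on $i,n,K,\delta$ and on a random seed that is shared by all arms and independent of the rewards. An index policy always pulls the arm maximizing $I_i(N_i)$, with ties broken by label. Its stopping rule and its answer are unrestricted and may use all the data.

For a count ratio $\lambda>1$, define
\[
A=A(\lambda):=\frac{(\lambda+1)^2}{4\lambda},\qquad B=B(\lambda):=\frac{\lambda+1}{(\sqrt\lambda-1)^2},\qquad\text{so that}\quad\frac1{\sqrt A}+\frac1B=1.
\]
As $\lambda$ grows, $A$ increases from $1$ to $\infty$ and $B$ decreases from $\infty$ to $1$. Both equal $\varphi^2$ at
\[
\lambda_*:=(\varphi+\sqrt\varphi)^2\approx8.35.
\]
Let $g(n):=2\log(3+\log n)$, $w(n):=\sqrt{2g(n)/n}$ and $\kappa:=(\lambda^{1/4}+1)/(\lambda^{1/4}-1)$. The UCB index used in this paper has a parameter $L>0$ and is given by $I_i(0)=\infty$ and
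\begin{equation}\label{eq:index}
I_i(n)=\hat\mu_i(n)+\sqrt{\frac{2BL}{n}}+\kappa\,w(n).
\end{equation}

Regard the noise as a perturbation of the constant rewards $\mu_i$. The \emph{size of the attack} on arm $i$ is the least $Z_i\ge0$ such that
\begin{equation}\label{eq:Z}
|\hat\mu_i(n)-\mu_i|\le\sqrt{2Z_i/n}+w(n)\qquad\text{for all }n\ge1.
\end{equation}
The $Z_i$ are independent. A standard peeling argument bounds their tails.

\textbf{Lemma 1:} For $z\ge0$ and $0\le s<1$, we have $\PP(Z_i>z)\le11(1+z)e^{-z}$ and $\EE e^{sZ_i}\le23(1-s)^{-2}$.

\textit{Proof.} The first bound exceeds $1$ when $z\le4$. Let $z>4$ and $q=e^{1/z}$, so that $1/q\ge1-1/z\ge3/4$. If $Z_i>z$, then $|S_i(n)|>\sqrt{2n(z+g(n))}$ for some $n$. By the sub-Gaussian maximal inequality, this happens for some $n\in[q^j,q^{j+1})$ with probability at most
\[
2\exp\big(-(z+g(q^j))/q\big)\le2e^{1-z}(3+j/z)^{-3/2}.
\]
The sum over $j\ge0$ is at most $2e^{1-z}(3^{-3/2}+2z/\sqrt3)\le11(1+z)e^{-z}$. Integrating this tail gives $\EE e^{sZ_i}\le1+11(1-s)^{-1}+11(1-s)^{-2}$.\done

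The next lemma says how large an attack must be for a worse arm to outcount a better one by the factor $\lambda$. The bound does not involve the gap between them.

\textbf{Lemma 2:} Use the index \eqref{eq:index}. Suppose that $\mu_j\ge\mu_k$ and $I_k(m)\ge I_j(n)$, where $n\ge1$ and $m\ge\lambda n$. Then
\[
\text{(a)}\quad Z_j+Z_k\ge L,\qquad\qquad\text{(b)}\quad\sqrt{Z_j}+\sqrt{nZ_k/m}\ge\sqrt L .
\]
\textit{Proof.} By \eqref{eq:Z},
\[
\sqrt{2/m}\,\big(\sqrt{BL}+\sqrt{Z_k}\big)+(\kappa+1)w(m)\ \ge\ \sqrt{2/n}\,\big(\sqrt{BL}-\sqrt{Z_j}\big)+(\kappa-1)w(n).
\]
The function $g(n)/\sqrt n$ is decreasing, so $w(m)\le\lambda^{-1/4}w(n)=\frac{\kappa-1}{\kappa+1}w(n)$. The terms in $w$ can therefore be dropped. With $q=\sqrt{n/m}\le\lambda^{-1/2}$, this leaves
\[
\sqrt{Z_j}+q\sqrt{Z_k}\ \ge\ (1-q)\sqrt{BL}\ \ge\ \sqrt{(1+1/\lambda)L},
\]
which gives (b). By Cauchy--Schwarz, the left side is at most $\sqrt{(1+1/\lambda)(Z_j+Z_k)}$, which gives (a).\done

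\section{Best-arm identification using pull counts}
Let $L$ be the least number with $L\ge50$ and $L^8e^{-L}\le\delta$. Then $L=\ell+O(\log\ell)$ as $\delta\to0$. I have not optimized the lower-order terms.

The policy pulls every arm once. In each later round it selects the arm $k$ with the largest index \eqref{eq:index}. If
\begin{equation}\label{eq:stop}
N_k\ge\lambda\max_{j\ne k}N_j\qquad\text{and}\qquad N_k\ge\frac1L\sum_{j\ne k}N_j,
\end{equation}
it stops and outputs $k$. Otherwise it pulls $k$.

The rule in [1, 3, 4] asks for $N_k\ge\alpha\sum_{j\ne k}N_j$ with a single constant $\alpha>1$. Condition \eqref{eq:stop} separates the two jobs of that constant. The first inequality protects against a close competitor. The second removes the union bound over the arms, and a vanishing coefficient is enough for that.

\subsection{Validity of the stopping condition}
\textbf{Theorem 1:} For every $\lambda>1$ and $K\ge2$, this policy is $\delta$-correct.

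\textit{Proof.} Suppose that the output is $k\ge2$. At the stopping time, Lemma 2 applies to every $j<k$. Part (a) with $j=1$, together with Lemma 1 for $s=1-1/L$, gives
\begin{equation}\label{eq:near}
\PP(\text{output }k)\le\PP(Z_1+Z_k\ge L)\le1500L^4e^{-L}.
\end{equation}

There is a better bound for large $k$. By the second inequality in \eqref{eq:stop}, at least half of the arms $j<k$ have $N_j/N_k\le2L/(k-1)$. By Lemma 2(b), either all of these arms have $Z_j\ge L/4$, or $Z_k\ge(k-1)/8$. Lemma 1 for $s=1/2$ gives $\PP(Z_i\ge z)\le92e^{-z/2}$. Taking a union bound over subsets of $\{1,\dots,k-1\}$ and using $L\ge50$,
\begin{equation}\label{eq:far}
\PP(\text{output }k)\le2^{k-1}\big(92e^{-L/8}\big)^{(k-1)/2}+92e^{-(k-1)/16}\le93e^{-(k-1)/16}.
\end{equation}
Sum \eqref{eq:near} over $k-1\le16L$ and \eqref{eq:far} over $k-1>16L$. The total is at most $(24000L^5+1600)e^{-L}\le L^8e^{-L}\le\delta$.\done

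For a confidence width inflated by the factor $1+\beta$, the arguments in [1, 3, 4] need a ratio of at least $((2+\beta)/\beta)^2$. They allow both arms to deviate by the full width at the same time. In Lemma 2 the two arms share one budget, and the ratio needed is the solution of $B(\lambda)=(1+\beta)^2$. For $\beta=1$ this lowers it from $9$ to about $4.91$.

\subsection{Failure of the lil'UCB Heuristic}
For the original lil'UCB width, a ratio below this solution lets the noise carry out the attack.

\textbf{Theorem 2:} Let $K\ge2$, $\alpha>1$ and $0<c<\sqrt{B(\alpha)}$. Let $U$ be a finite function with $U(n)\sim c\sqrt{2\log\log n/n}$. Consider the policy that pulls every arm once, then uses the index $I_i(n)=\hat\mu_i(n)+U(n)$, and outputs $k$ as soon as $N_k\ge1+\alpha\sum_{j\ne k}N_j$. For every $\varepsilon>0$, there is an instance on which it outputs a wrong arm with probability at least $1/2-\varepsilon$.

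The lil'UCB Heuristic of [3] has $c=3/2$ and $\alpha=1+10/K\le6$. Its confidence parameter does not affect the asymptotics of $U$. Since $B(\alpha)\ge B(6)>3>c^2$, the theorem applies to it for every $K$ and every confidence setting.

\textit{Proof.} Choose $\lambda>\alpha$ with $c^2<B(\lambda)$. First consider an idealized run in which arms 1 and 2 have mean zero and no other arm is pulled a second time.

Suppose that this run never stops. Then $N_1<1+\alpha(N_2+K-2)$ at all times, and likewise with the two arms exchanged. So both counts diverge, and their ratio eventually stays in $[1/\lambda,\lambda]$. Looking at the round in which arm 1 is pulled with count $n$, we get
\begin{equation}\label{eq:never}
I_1(n)\ge\min_{n/\lambda\le m\le\lambda n}I_2(m)\qquad\text{for all large }n.
\end{equation}

Embed $(S_1,S_2)$ in a planar Brownian motion $W$. I use Strassen's theorem [9], rescaled to $[0,\lambda]$. It states that, almost surely, every absolutely continuous $f:[0,\lambda]\to\mathbb R^2$ with $f(0)=0$ and $\int_0^\lambda|f'|^2\le1$ is a uniform limit of a subsequence of $W(n\,\cdot)/\sqrt{2n\log\log n}$. Apply it to the attack
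\[
f(s)=\big(-a\min(s,1),\ as/\lambda\big),\qquad a=\sqrt{\lambda/(\lambda+1)},
\]
which lowers arm 1, raises arm 2, and has $\int_0^\lambda|f'|^2=1$. Put $r_n=\sqrt{2\log\log n/n}$. Along the subsequence,
\[
\frac{I_1(n)}{r_n}\to c-a,\qquad\qquad\min_{n/\lambda\le m\le\lambda n}\frac{I_2(m)}{r_n}\to\frac a\lambda+\frac c{\sqrt\lambda}.
\]
The condition $c^2<B(\lambda)$ says exactly that the first limit is smaller than the second. This contradicts \eqref{eq:never}, so the idealized run stops almost surely.

Hence there is a time $t_0$ by which one of the two arms, say arm 2, is output with probability at least $(1-\varepsilon)/2$. Now give arm 1 the mean $\xi>0$ and arms $3,\dots,K$ the mean $-1/\xi$. As $\xi\to0$, the law of the first $t_0$ rewards of arms 1 and 2 converges in total variation to the idealized law. The probability that another arm is pulled twice by time $t_0$ tends to zero. For small $\xi$, the wrong arm 2 is therefore output with probability at least $1/2-\varepsilon$.\done

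These instances may have extremely small gaps, so the theorem does not conflict with the experiments in [3].

\section{Sample complexity of index policies}
\subsection{Upper bound}
Write $\gamma_i:=\log(3+\log^+(1/\Delta_i))$, where $\log^+x=\max(\log x,0)$.

\textbf{Theorem 3:} For $\lambda>1$ and $\theta\in(0,1)$ there is a constant $C=C(\lambda,\theta)$ with the following property. For all $K$, $\mu$ and $\delta,\rho\in(0,1)$, with probability at least $1-\delta-\rho$, the policy defined by \eqref{eq:index} and \eqref{eq:stop} satisfies
\[
\tau\le(1+\theta)\big(A\Tt+B\Tr\big)\log\frac1\delta+C\sum_{i\ge2}\Big(1+\frac{\log(1/\rho)+\gamma_i}{\Delta_i^2}\Big).
\]
Consequently $T(\mu)\le A\Tt+B\Tr$. For $\lambda=\lambda_*$, the price is at most $\varphi^2$ for every $K$.

Taking $\rho=\delta$ recovers the order of the lil'UCB bound in [3].

\textit{Proof.} Below, $C\ge1$ denotes constants that depend only on $\lambda$ and $\theta$. Fix $\varepsilon\in(0,\theta)$ so small that
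\begin{equation}\label{eq:eps}
(1+\varepsilon)\lambda\le(1-\varepsilon)\big((\sqrt\lambda-1)\sqrt{1+\theta}+1-\varepsilon\big)^2 .
\end{equation}
This is possible because the inequality is strict at $\varepsilon=0$.

\emph{Pulls of a suboptimal arm.} Suppose that arm $i\ge2$ is pulled with count $n\ge1$ while the index of arm 1 is at least $\mu_1+r$, where $r\ge0$. Put $x=\Delta_i+r$. By \eqref{eq:Z},
\[
x\sqrt{n/2}\le\sqrt{BL}+\sqrt{Z_i}+(\kappa+1)\sqrt{g(n)}.
\]
Squaring gives $nx^2\le2(1+\varepsilon/2)BL+C(Z_i+g(n))$. Since $\log n\le\log^+(nx^2)+2\log^+(1/\Delta_i)$, we have
\[
g(n)\le2\log2+2\gamma_i+2\log\big(1+\log^+(nx^2)\big).
\]
The last term is at most an arbitrarily small multiple of $nx^2$ plus a constant, so it can be absorbed on the left. As $\gamma_i>1$, we obtain
\begin{equation}\label{eq:count}
n+1\le\frac{2(1+\varepsilon)BL}{(\Delta_i+r)^2}+E_i,\qquad E_i:=1+C\,\frac{Z_i+\gamma_i}{\Delta_i^2}.
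\end{equation}

Assume from now on that $Z_1\le L$. By Lemma 1, this fails with probability at most $\delta$. Since $B>1$ and $\kappa>1$,
\begin{equation}\label{eq:best}
I_1(n)\ge\mu_1+\sqrt{2/n}\,\big(\sqrt{BL}-\sqrt{Z_1}\big)>\mu_1\qquad\text{for all }n\ge1.
\end{equation}
So \eqref{eq:count} with $r=0$ shows that, at all times, $N_i\le F_i:=2(1+\varepsilon)BL/\Delta_i^2+E_i$ for $i\ge2$.

\emph{Case $Z_1>\varepsilon^2L$.} If arm 1 is selected with a count of at least $\lambda\sum_{i\ge2}F_i$, then \eqref{eq:stop} holds. Using $L<Z_1/\varepsilon^2$, we get
\[
\tau\le1+(1+\lambda)\sum_{i\ge2}F_i\le C\sum_{i\ge2}\big(E_i+Z_1/\Delta_i^2\big).
\]

\emph{Case $Z_1\le\varepsilon^2L$.} Define
\[
N:=\Big\lceil\max\Big\{\frac{2(1+\theta)(\lambda+1)L}{\Delta_2^2},\ \ \frac\lambda\varepsilon\max_{i\ge2}E_i,\ \ \frac1L\sum_{i\ge2}F_i\Big\}\Big\rceil\le\frac{2(1+\theta)(\lambda+1)L}{\Delta_2^2}+C\sum_{i\ge2}E_i .
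\]
While $N_1\le N$, inequality \eqref{eq:best} allows $r=(1-\varepsilon)\sqrt{2BL/N}$ in \eqref{eq:count}. Also $\Delta_2\sqrt{N/(2BL)}\ge(\sqrt\lambda-1)\sqrt{1+\theta}$. By \eqref{eq:eps}, every $i\ge2$ then has
\[
N_i\le\frac{(1+\varepsilon)N}{\big(\Delta_2\sqrt{N/(2BL)}+1-\varepsilon\big)^2}+E_i\le\frac{(1-\varepsilon)N}\lambda+\frac{\varepsilon N}\lambda=\frac N\lambda .
\]
If arm 1 is selected with count $N$, both parts of \eqref{eq:stop} hold. So $N_1$ never exceeds $N$, and $\tau\le(1+1/\lambda)N+\sum_{i\ge3}F_i$.

\emph{Combining the cases.} Since $2(1+1/\lambda)(\lambda+1)=8A$, in both cases
\[
\tau\le(1+\theta)(A\Tt+B\Tr)L+C\sum_{i\ge2}\Big(1+\frac{Z_1+Z_i+\gamma_i}{\Delta_i^2}\Big).
\]
Let $\bar Z$ be the average of $Z_2,\dots,Z_K$ with weights proportional to $\Delta_i^{-2}$. Lemma 1, independence and Jensen's inequality give $\EE e^{(Z_1+\bar Z)/2}\le92^2$. Hence $Z_1+\bar Z\le2\log(92^2/\rho)$ with probability at least $1-\rho$. Finally, $L\le(1+\theta)\ell+C$. Replacing $\theta$ by $\theta/3$ gives the stated bound.

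To bound $T(\mu)$, take $\rho=1/\ell$, let $\delta\to0$, and then let $\theta\to0$. The bound on the price follows from \eqref{eq:T}.\done

Theorems 1 and 3 use the reward distributions only through Lemma 1, so they also hold for $1$-sub-Gaussian rewards.

\subsection{Lower bound}
\textbf{Theorem 4:} Consider $\delta$-correct index policies with arbitrary stopping rules.
\begin{itemize}
\item[(a)] For $K\ge3$, every such policy has $\Pi>1$ and $\Pi\ge\varphi^2-C_0K^{-1/3}$, where $C_0$ is an absolute constant.
\item[(b)] Let $A',B'>0$. If for every $K$ some such policy satisfies $T(\mu)\le A'\Tt+B'\Tr$ on all instances, then $1/\sqrt{A'}+1/B'\le1$.
\item[(c)] For $K\ge3$, no such policy has $\limsup_{\delta\to0}\EE_\mu[\tau]/\ell\le T^*(\mu)$ on all instances.
\end{itemize}

By (b), the policies of Theorem 3 trace the whole optimal trade-off between the two terms as $\lambda$ varies.

The proof lowers the rewards of an arm step by step along a ladder of means. A policy that is efficient on two neighbouring rungs must rank their indices in a particular order. An index does not depend on which other arms are present, so these rankings can be chained. They then force many pulls of arms at the bottom of the ladder.

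The first lemma is the usual change of measure, stated in probability. It holds for every learner.

\textbf{Lemma 3:} For a $\delta$-correct learner, an arm $i\ge2$ and constants $M,\varepsilon>0$, the counts at stopping satisfy
\[
\lim_{\delta\to0}\PP_\mu\Big(\tau\le M\ell,\ \ \frac1{N_1}+\frac1{N_i}>(1+\varepsilon)\frac{\Delta_i^2}{2\ell}\Big)=0 .
\]
In particular $\PP_\mu\big(\tau<T^*\ell/(1+\varepsilon)\big)\to0$, and $T(\mu)\ge T^*(\mu)$.

\textit{Proof.} Fix $\xi\in(0,1)$ and $x\in[\mu_i,\mu_1]$. Let $\nu$ agree with $\mu$ except that $\nu_1=x$ and $\nu_i=x+\xi$. The event $\mathcal E=\{\tau\le M\ell,\text{ output }1\}$ has $\PP_\nu(\mathcal E)\le\delta$. If $\nu$ has several best arms, this follows by continuity in $\nu$. The log-likelihood ratio of $\mu$ to $\nu$ at stopping is
\[
\Lambda=\sum_{j\in\{1,i\}}\Big(\tfrac12N_j(\mu_j-\nu_j)^2+(\mu_j-\nu_j)S_j(N_j)\Big).
\]
Changing measure gives $\PP_\mu(\mathcal E,\ \Lambda\le(1-\xi)\ell)\le e^{(1-\xi)\ell}\delta\to0$. Under $\mu$, a wrong output has probability at most $\delta$, and $\max_{n\le M\ell}|S_j(n)|/\ell\to0$ in probability. So, outside an event of vanishing probability, $\tau\le M\ell$ implies
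\[
N_1(\mu_1-x)^2+N_i(x+\xi-\mu_i)^2\ge2(1-2\xi)\ell .
\]
Apply this on a finite grid of points $x$ with mesh $\xi$. Since the counts are at most $M\ell$,
\[
\frac{\Delta_i^2}{1/N_1+1/N_i}=\min_{x\in[\mu_i,\mu_1]}\big\{N_1(\mu_1-x)^2+N_i(x-\mu_i)^2\big\}\ge(2-O(\xi))\ell,
\]
where the implied constant depends only on $M$ and $\Delta_i$. A small $\xi$ proves the first claim. When its inequality fails for every $i$, the vector $((1+\varepsilon)N_j/\ell)_j$ is feasible in the definition of $T^*$. This proves the second claim.\done

From here on the label is treated as part of the index, so that indices of different arms are never equal. Define the running minimum
\[
G_i(n):=\min_{0\le s<n}I_i(s).
\]
It depends only on the seed and on the stream of arm $i$. This device is familiar from the theory of the Gittins index [8].

\textbf{Lemma 4:} Let $i\ne j$. If an index policy has $N_i\ge m\ge1$ and $N_j<n$ at some time, then $G_i(m)>G_j(n)$.

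\textit{Proof.} Each of $I_i(0),\dots,I_i(m-1)$ won a round against an index $I_j(s)$ with $s<n$.\done

In the next lemma, arm labels are fixed positions and need not follow the order of the means. The quantities $\Tt$ and $\Tr$ are computed from the sorted means.

\textbf{Lemma 5:} Fix $K\ge3$, $\lambda>1$ and a $\delta$-correct index policy. Assume that any assignment of distinct means to two arms can be completed, with lower means for the other arms, to an instance with $T<A\Tt$. For an integer $J\ge1$, put $m_j=-\sqrt B\,\lambda^{j/2}$ and
\[
\mu^J:=(m_0,\ m_0-\tfrac12,\ m_J,\dots,m_J).
\]
Then on this instance
\begin{equation}\label{eq:ladder}
T(\mu^J)\ \ge\ 32+2(K-2)\lambda^{-J}\ =\ \Tt+B(1-\lambda^{-J/2})^2\,\Tr .
\end{equation}

\textit{Proof.} Let $n_j=\lceil2\ell\lambda^{-j}\rceil$ and $d_j=m_j-m_{j+1}$, so that $d_j^2=(\lambda+1)\lambda^j$. Below, ``with high probability'' means with probability tending to one as $\delta\to0$.

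\emph{One rung.} Give two arms $p$ and $p'$ the means $m_j$ and $m_{j+1}$, and complete the instance as in the assumption. At stopping, put $x=N_pd_j^2/(2\ell)$ and $y=N_{p'}d_j^2/(2\ell)$. By the assumption and Lemma 3, there is $A_0<A$ such that for every $\varepsilon>0$, with high probability,
\begin{equation}\label{eq:region}
x+y\le4A_0,\qquad\frac1x+\frac1y\le1+\varepsilon .
\end{equation}
For $\varepsilon=0$, these constraints imply $z>1$ and $z^2/(z-1)<4A$ for both $z=x$ and $z=y$. The roots of $z^2/(z-1)=4A$ are $1+1/\lambda$ and $1+\lambda$. So $x$ and $y$ lie strictly between these two values. By compactness of the region \eqref{eq:region}, the same holds for small $\varepsilon>0$.

Now $x<1+\lambda$ gives $N_p<n_j$, and $y>1+1/\lambda$ gives $N_{p'}\ge n_{j+1}$. By Lemma 4, with high probability,
\begin{equation}\label{eq:rung}
G_p(n_j)<G_{p'}(n_{j+1}).
\end{equation}
This event involves only the seed, one stream of mean $m_j$ and one stream of mean $m_{j+1}$.

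\emph{Chaining the rungs.} Fix $i\ge3$. Let $p_0,\dots,p_{J-1}$ alternate between $1$ and $2$, starting with $p_0=1$, and let $p_J=i$. On one probability space, take a single seed and independent streams with means $m_0,\dots,m_J$. Let $G^{(j)}$ be $G_{p_j}(n_j)$ evaluated on the $j$th stream. Each consecutive pair has the same joint law as the pair in \eqref{eq:rung}. A union bound gives $G^{(0)}<G^{(1)}<\dots<G^{(J)}$ with high probability.

The pair $(G^{(0)},G^{(J)})$ has the law of $(G_1(n_0),G_i(n_J))$ under $\mu^J$. Therefore, under $\mu^J$, with high probability,
\begin{equation}\label{eq:chain}
G_1(n_0)<G_i(n_J)\qquad\text{for all }i\ge3 .
\end{equation}

\emph{The last instance.} Since $d_0>1$, arms 1 and 2 are the top two arms of $\mu^J$, and $\Tt=32$. We may assume that $T(\mu^J)<\infty$. By Lemma 3, with high probability the policy stops with $N_1\ge n_0$ and $N_1+N_2\ge32\ell/(1+\varepsilon)$. By \eqref{eq:chain} and Lemma 4, $N_1\ge n_0$ forces $N_i\ge n_J$ for every $i\ge3$. Adding the counts proves the inequality in \eqref{eq:ladder}. The equality follows from $m_0-m_J=\sqrt B(\lambda^{J/2}-1)$.\done

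\textit{Proof of Theorem 4.} (a) There is nothing to prove if $\Pi\ge\varphi^2$. Otherwise take $\lambda=\lambda_*$. By \eqref{eq:T}, $T\le\Pi(\Tt+2\Tr)$. Sending all but two means to $-\infty$ makes $\Tr$ tend to zero, so the assumption of Lemma 5 holds.

Since $B=\varphi^2>2$, inequality \eqref{eq:ladder} with a large $J$ gives $T(\mu^J)>\Tt+2\Tr\ge T^*(\mu^J)$. Hence $\Pi>1$.

For the second bound, put $h=K-2$ and $D=m_0-m_J$. The allocation
\[
x_1=16+\frac{2(1+\sqrt h)}{D^2},\qquad x_2=16,\qquad x_i=\frac{2(1+1/\sqrt h)}{D^2}\quad(i\ge3)
\]
is feasible, so $T^*(\mu^J)\le32+(1+h^{-1/2})^2\Tr$. Take the least $J$ with $\lambda_*^{J/2}\ge K^{1/3}$. Then $\Tr=2h/D^2$ is at least a constant multiple of $K^{1/3}$, and
\[
\Pi\ge\frac{\varphi^2(1-K^{-1/3})^2}{32/\Tr+(1+h^{-1/2})^2}\ge\varphi^2-C_0K^{-1/3}.
\]

(b) Lemma 3 with two arms gives $A'\ge1$. Take any $\lambda$ with $A(\lambda)>A'$. The assumption of Lemma 5 holds as before, so on $\mu^J$,
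\[
32A'+B'\Tr\ge B(\lambda)(1-\lambda^{-J/2})^2\,\Tr .
\]
Let $K\to\infty$, so that $\Tr\to\infty$, and then let $J\to\infty$. This gives $B'\ge B(\lambda)$, that is, $1/B'\le1-1/\sqrt{A(\lambda)}$. Now let $A(\lambda)$ decrease to $A'$.

(c) By Lemma 3, $\EE(T^*-\tau/\ell)_+\to0$. The assumed bound on $\EE\tau$ would then give $\EE(\tau/\ell-T^*)_+\to0$ as well. So $T=T^*$ on every instance, which contradicts $\Pi>1$.\done

\textbf{Remark (a slowly varying clock):} Some UCB widths, such as $c\sqrt{2\log(t^a/\delta)/n}$, also depend on the round $t$. Theorem 4 covers them too. Suppose that, after pulling each arm once, the learner maximizes $\hat\mu_i(N_i)+U_\delta(N_i)+e_{i,t}$. Here $U_\delta$ is any finite function, and for each $M$ the terms $e_{i,t}$ are uniformly $o(1)$ over $t\le M\ell$. For the width above, $e_{i,t}=O(\log\ell/\sqrt\ell)$.

Define $G_i$ without the terms $e_{i,t}$. Then Lemma 4, and hence \eqref{eq:chain}, holds up to an additive $o(1)$. Raising the means of arms $3,\dots,K$ in $\mu^J$ by a small fixed $\xi>0$ raises each $G_i(n_J)$ by $\xi$, which covers this loss. So $T\ge32+2(K-2)\lambda^{-J}$ on the perturbed instance. The quantities $T^*$, $\Tt$ and $\Tr$ are continuous in $\xi$, and letting $\xi\to0$ gives the same conclusions.

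\section{Related work}
Best-arm identification is studied with a fixed budget, where UCB-E is the basic index policy [10], and with fixed confidence, as here. The closest work is lil'UCB [3, 4]. Stopping on pull counts comes from there, as does the use of the better arms' counts to avoid a union bound, which the proof of \eqref{eq:far} adapts. Those papers do not determine the leading constant. Degenne et al.\ [11] analyze UCB with an inflated width and bound the resulting trade-off between regret and decision time. The moderate-confidence results of [12] and the recent gap-entropy results of [13] concern optimality up to constant or logarithmic factors.

The constant $T^*$ is due to Garivier and Kaufmann [5], whose Track-and-Stop algorithm attains it. Top-two algorithms attain it when suitably tuned [14, 15, 16]. None of these is an index policy. Particular reward-seeking rules, such as expected improvement, are known to allocate pulls poorly for identification [17, 15]. Hay et al.\ [18] show by example that a Bayesian selection problem need not have an exactly optimal index rule. I know of no earlier quantitative lower bound for the whole class of index policies in the fixed-confidence setting. Sharing one deviation budget between two arms is standard for likelihood-ratio stopping rules [19], and Lemma 2 carries it over to pull counts. The link between the iterated logarithm and testing at vanishing gaps, used in Theorem 2, goes back to Farrell [20].

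On the adversarial side, Jun et al.\ [2] introduced reward attacks that limit the pulls of non-target arms. Pendyala [1] showed that such an attack triggers the count-based stopping condition in a time that does not depend on the gaps. That paper studies the attacker's time and does not consider the optimality of the learner. Using rare noise to imitate a different environment is a familiar method for bounding the tails of bandit algorithms; see Fan and Glynn [21].

\section{Conclusion}
For Gaussian best-arm identification with $K$ arms, the best price of an index policy lies between $\varphi^2-O(K^{-1/3})$ and $\varphi^2$. The best constant that holds for all $K$ is therefore exactly $\varphi^2$. It is attained by inflating the UCB width by $\varphi$ and stopping at the count ratio $(\varphi+\sqrt\varphi)^2$. A stopping rule that reads all the rewards cannot improve on it. The attack calculation behind this ratio also shows that the lil'UCB Heuristic has no worst-case error guarantee below $1/2$.

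The constant $\varphi^2$ refers to high-probability sample complexity. For expected sample complexity, I have proved only that index policies are not asymptotically optimal when $K\ge3$. I have not determined the exact price for a fixed $K\ge3$, or the price of indices that depend strongly on the round number.

\section{References}
\small

[1] V. Pendyala. Sample complexity of an adversarial attack on UCB-based best-arm identification policy. arXiv preprint, 2022.

[2] K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[3] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[4] K. Jamieson and R. Nowak. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. CISS, 2014.

[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

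[6] J. C. Gittins. Bandit processes and dynamic allocation indices. Journal of the Royal Statistical Society B 41, 1979.

[7] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics 15, 1987.

[8] R. Weber. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2, 1992.

[9] V. Strassen. An invariance principle for the law of the iterated logarithm. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 3, 1964.

[10] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[11] R. Degenne, T. Nedelec, C. Calauz\`enes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.

[12] M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

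[13] J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

[14] D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.

[15] C. Qin, D. Klabjan and D. Russo. Improving the expected improvement algorithm. NeurIPS, 2017.

[16] M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann. Top two algorithms revisited. NeurIPS, 2022.

[17] I. O. Ryzhov. On the convergence rates of expected improvement methods. Operations Research 64, 2016.

[18] N. Hay, S. Russell, D. Tolpin and S. E. Shimony. Selecting computations: Theory and applications. UAI, 2012.

[19] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. Journal of Machine Learning Research 22, 2021.

[20] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Annals of Mathematical Statistics 35, 1964.

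[21] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.

\end{document}
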